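# Validation of $k$-Nearest Neighbor Classifiers with the Least Possible Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to factors polynomial in $n$, the least worst-case bias with which the error rate of a binary $k$-nearest neighbor classifier can be estimated from its own $n$ in-sample examples. For odd $k<n$, it is $4^{-n}\binom nk$ if $k\le n/2$, and $2^{-n}$ otherwise. A fixed linear combination of leave-one-out error rates attains this bias in every metric space, and no estimator does better, even on the real line. If $k\le\kappa n$ for a constant $\kappa<1/2$, the combination is always within $O(k/n)$ of the ordinary leave-one-out estimate, and it keeps that estimate's $O(\sqrt k/n)$ bound on mean squared error. The best previous bias bound that we know of is at least $0.93^n$. For the hardest classifier that is an arbitrary function of the input and its $k$ nearest examples, the least bias is $\binom nk/\binom{2n}{n-k}$, again up to polynomial factors.

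**Index Terms**

Bias, Cross-validation, Inclusion and exclusion, Nearest neighbor, Statistical learning

## I. INTRODUCTION

A classifier built from all available labeled examples leaves none for testing, so validation has to reuse them. But $n$ examples can directly test only classifiers built from at most $n-1$ examples. This shortfall produces *bias*: a nonzero expected difference between the estimated and the actual out-of-sample error rates.

This paper concerns the $k$-nearest neighbor ($k$-nn) classifier, which outputs the majority label among the $k$ in-sample examples nearest to its input. Throughout, there are two labels and $k$ is odd.

Bias is the part of validation error that survives averaging. Suppose many users each have their own distribution, $n$ examples, and classifier, and we want the average error rate over users. Sampling error vanishes as users are added, so accuracy is eventually limited by the bias available from $n$ examples.

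The standard estimate is the leave-one-out error rate. Devroye and Wagner [3] bound its mean squared error by $O(\sqrt k/n)$, and their argument bounds its bias by $O(\sqrt k/n)$ as well. Celisse and Mary-Huard [5] extend the analysis to leaving out several examples. Burman [6] gives a first-order bias correction for cross-validation. For limits on validation of general learning algorithms, see Luo and Barber [7] and Nachum, Urbanke, and Weinberger [8].

Bax, Weng, and Tian [1] cancel bias to higher order. They withhold $r$ sets of $m$ examples each and expand the error rate by inclusion and exclusion. Every term can be estimated without bias, except those that involve all $r$ sets. In their later version [2], this remainder contributes bias at most

$$\left(\frac{2e(k+r-1)m}{n}\right)^r. \tag{1}$$

For every $r$ and $m$, Expression (1) is at least $e^{-n/(2e^2)}>0.93^n$, and it is vacuous once $k\ge n/(2e)$.

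How much of this remainder is unavoidable? We show that the least possible worst-case bias is within a factor $O(n^2)$ of

$$\beta\equiv4^{-n}\binom{n}{\min\{k,\lfloor n/2\rfloor\}}. \tag{2}$$

So if $k/n\to\kappa$, the $n^{th}$ root of the least bias tends to

$$\frac{1}{4\kappa^\kappa(1-\kappa)^{1-\kappa}}\quad\text{for }\kappa\le\tfrac12,\qquad\qquad\frac12\quad\text{for }\kappa\ge\tfrac12 .$$

The rate worsens with $k$ until half the examples vote, and then it stops changing. This plateau comes from voting. For the hardest classifier that may use its $k$ nearest examples arbitrarily, the limit is $(1+\kappa)^{1+\kappa}/(4\kappa^\kappa)$, which rises all the way to one.

Several of our tools have earlier sources. The link between bias and polynomial degree goes back to Halmos [9], and lower bounds by matching moments are surveyed by Wu and Yang [10]. Lemma 7 resembles the alternating series of Good and Toulmin [11]. Lee and Böhme [12] use such a series to estimate the missing mass with exponentially small bias. Lemma 6 is essentially known in approximation theory [13], [14], and we include a short proof. The ellipses in Lemma 8 are borrowed from the study of polynomial inequalities on convex bodies [15].

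Section II sets notation and defines the estimator. Section III states the results and proves those for $k$-nn. Section IV evaluates the bounds for small data sets, and Section V lists open problems. The appendix treats general local classifiers.

## II. DEFINITIONS, NOTATION, AND LEAVE-ONE-OUT MEANS

Let $F$ consist of $n\ge3$ examples $(x,y)$ drawn i.i.d. from a distribution $D$, with $y\in\{0,1\}$. Inputs lie in any measurable space with a measurable distance function. Ties are broken as in [3]. Each example, in-sample or not, carries an independent uniform tag in $[0,1]$, and among equidistant examples the one with the closer tag counts as nearer.

Let $k=2h+1<n$. Let $g^*$ be the $k$-nn classifier based on $F$, and let

$$p^*\equiv Pr\{g^*(x)\ne y\mid F\}$$

be its out-of-sample error rate. An *estimator* is any integrable real function $\tilde p$ of $F$. It may be randomized, and it may depend on $n$, $k$, and the input space, but not on $D$. Its *bias* is $E\{\tilde p-p^*\}$, where the expectation is over draws of $F$.

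Say that a neighbor of $(x,y)$ *dissents* if its label differs from $y$. Let $G_{a,b}$ be one if at least $a+1$ of the $a+b+1$ nearest neighbors dissent, and zero otherwise. So $G_{h,h}$ indicates a $k$-nn error.

For $a+b\le n-3$, let $L_{a,b}$ be the mean of $G_{a,b}$ over the examples in $F$, with each example's neighbors taken from the other $n-1$. For $k\le n-2$, the ordinary leave-one-out estimate is $L_{h,h}$.

Let $A_m$ be the set of triples of nonnegative integers with sum $m$, and let $e_1,e_2,e_3$ be the unit triples. Factorials and binomial coefficients of triples are products over coordinates. For $\alpha=(a,b,c)\in A_{n-3}$, write $L_\alpha$ for $L_{a,b}$. Define a linear map $U$ from vectors indexed by $A_{n-3}$ to vectors indexed by $A_{n-2}$:

$$(U\lambda)_\alpha=\frac1n\sum_{i=1}^3\alpha_i\lambda_{\alpha-e_i}, \tag{3}$$

omitting terms with $\alpha_i=0$. Let $\alpha^*=(h,h,n-1-k)$, and let $\mathbf 1_{\alpha^*}$ be the corresponding unit vector. Our estimator is

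$$\hat p\equiv\sum_{\alpha\in A_{n-3}}\lambda^*_\alpha L_\alpha,\qquad\text{where }\lambda^*\text{ minimizes }\|U\lambda-\mathbf 1_{\alpha^*}\|. \tag{4}$$

The norm is Euclidean, and Lemma 6 shows that the minimizer is unique. The weights depend only on $n$ and $k$.

Let $\Delta$ be the triangle $\{(u,v):u,v\ge0,\ u+v\le1\}$. For $\alpha=(a,b,c)$, the Dirichlet density

$$d_\alpha(u,v)=\frac{(a+b+c+2)!}{a!\,b!\,c!}\,u^av^b(1-u-v)^c$$

integrates to one over $\Delta$. For a vector $\lambda$, write $d[\lambda]=\sum_\alpha\lambda_\alpha d_\alpha$. Multiplying each $d_\alpha$ by $u+v+(1-u-v)=1$ shows that

$$d[U\lambda]=d[\lambda]. \tag{5}$$

We also use a standard form of Stirling's formula [16, Ch. 10]. For $0<l<m$,

$$\sqrt{\frac{m}{8l(m-l)}}\ \le\ \max_{0\le\theta\le1}\binom ml\theta^l(1-\theta)^{m-l}\ \le\ \sqrt{\frac{m}{2\pi l(m-l)}}, \tag{6}$$

and the maximum is attained at $\theta=l/m$. In particular, $\binom{2l}{l}\ge4^l/(2\sqrt l)$, and hence $\binom{m}{\lfloor m/2\rfloor}\ge2^m/\sqrt{2m+2}$.

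## III. RESULTS

The main result identifies the least bias, with $\beta$ as in Equation (2).

**Theorem 1.** *Let $n\ge3$, and let $k<n$ be odd.*

*(a) For every input space and every $D$, $\ |E\{\hat p-p^*\}|\le3n^2\beta$.*

*(b) For inputs on the real line and every estimator $\tilde p$, some $D$ supported on at most four points has*

$$|E\{\tilde p-p^*\}|\ge\frac{\beta}{10e^8n^2}.$$

Below the plateau, removing the bias changes the estimate very little.

**Theorem 2.** *For each $\kappa<1/2$ there is a constant $C_\kappa$ such that, for odd $k\le\kappa n$, every input space, and every $D$,*

$$|\hat p-L_{h,h}|\le C_\kappa\frac kn\ \text{ always},\qquad\text{and}\qquad E\{(\hat p-p^*)^2\}\le C_\kappa\frac{\sqrt k}{n}.$$

So any PAC error bound around the leave-one-out estimate also holds around $\hat p$, with $O(k/n)$ added to its range. Together, the theorems give the limit of accuracy for averages over many small data sets.

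**Corollary 3.** *Let $F_1,\dots,F_M$ be independent samples of size $n$ from arbitrary distributions $D_1,\dots,D_M$. Let $\bar p$ be the average out-of-sample error rate of their $k$-nn classifiers.*

*(a) If $k\le\kappa n$ with $\kappa<1/2$, then the average of the $M$ estimates $\hat p$ has mean squared error at most $C_\kappa\sqrt k/(nM)+9n^4\beta^2$ as an estimate of $\bar p$.*

*(b) For every odd $k<n$ and every $M$, each function of $F_1,\dots,F_M$ has root mean squared error at least $\beta/(10e^8n^2)$ for some $D_1,\dots,D_M$ on the real line.*

Finally, call a classifier *$k$-local* if its output at $x$ is a fixed function of $x$ and the set of $k$ nearest examples. Estimators may depend on this function.

**Theorem 4.** *Let $n\ge3$, $1\le k<n$, and $\gamma\equiv\binom nk/\binom{2n}{n-k}$. Every $k$-local classifier has an estimator whose absolute bias is at most $4\sqrt n\,\gamma$ for all $D$. For some metric space and some $k$-local classifier, every estimator has absolute bias at least $\gamma/(33n^{3/2})$ for some $D$.*

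Theorem 4 is proved in the appendix.

**Proof of Theorem 1(a).** We first write all the relevant error rates as integrals against one function.

**Lemma 5.** *For each out-of-sample example $z=(x,y)$ there is a set $\Omega_z\subseteq\Delta$, depending only on $z$ and $D$, with the following property. For all $m\ge2$ and $\alpha=(a,b,c)\in A_{m-2}$, if neighbors are taken from $m$ i.i.d. examples, then*

$$Pr\{G_{a,b}=1\mid z\}=\int_{\Omega_z}d_\alpha .$$

*Proof of Lemma 5.* Fix $z$, including its tag. Define the *quantile* of an example to be the probability that a fresh draw is nearer to $x$ than that example is. Ties have probability zero, so quantiles are uniform on $[0,1]$.

Let $u(t)$ be the probability that an example has quantile at most $t$ and dissents, and let $v(t)=t-u(t)$. Both functions are continuous and nondecreasing.

We have $G_{a,b}=1$ exactly when some dissenting example is preceded by exactly $a$ dissenting examples and at most $b$ agreeing ones. At most one example can play this role. So the probability is $\int_0^1H(u(t),v(t))\,du(t)$, where

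$$H(u,v)=\sum_{j=0}^b\frac{m!}{a!\,j!\,(m-1-a-j)!}\,u^av^j(1-u-v)^{m-1-a-j}.$$

The derivative of this sum with respect to $v$ telescopes to $-d_\alpha(u,v)$. Also $H(u,1-u)=0$, because $a+b\le m-2$. Hence

$$H(u,v)=\int_v^{1-u}d_\alpha(u,v')\,dv'.$$

Let $t(u')$ be the least $t$ with $u(t)=u'$. Changing variables from $t$ to $u'$ proves the lemma, with

$$\Omega_z=\{(u',v')\in\Delta:\ u'\le u(1),\ v'\ge v(t(u'))\}.\qquad\blacksquare \tag{7}$$

Let $\omega(u,v)\in[0,1]$ be the probability, over $z$, that $(u,v)\in\Omega_z$. Lemma 5, with $m=n$ and with $m=n-1$, gives

$$E\{p^*\}=\int_\Delta\omega\,d_{\alpha^*},\qquad E\{L_\alpha\}=\int_\Delta\omega\,d_\alpha .$$

Let $s=\mathbf 1_{\alpha^*}-U\lambda^*$ be the least-squares residual. By Equation (5),

$$E\{p^*-\hat p\}=\int_\Delta\omega\,d[s]. \tag{8}$$

The residual is orthogonal to the range of $U$. The next lemma shows that this alone makes $d[s]$ exponentially smaller than $s$.

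**Lemma 6.** *(i) For all $\lambda$, $\ \|U\lambda\|^2\ge\|\lambda\|^2/n$.*

*(ii) If $s$ is orthogonal to the range of $U$, then*

$$\int_\Delta d[s]=0\qquad\text{and}\qquad\int_\Delta d[s]^2=\frac{n^2}{\binom{2n-2}{n-1}}\,\|s\|^2 .$$

*Proof of Lemma 6.* For (i), we claim that

$$n^2\|U\lambda\|^2=\sum_{\mu\in A_{n-4}}\Big(\sum_i(\mu_i+1)\lambda_{\mu+e_i}\Big)^2+(2n-3)\|\lambda\|^2 .$$

Expand the squares. The cross terms on the two sides agree, under the substitution $\alpha=\mu+e_i+e_j$. The coefficient of $\lambda_\alpha^2$ is $\sum_i(\alpha_i+1)^2$ on the left and $\sum_i\alpha_i^2+2n-3$ on the right. These are equal for $\alpha\in A_{n-3}$. This proves the claim, and $2n-3\ge n$ gives (i).

For (ii), let $\mu$ be a triple with sum $|\mu|<n-2$. For $\alpha\in A_{n-2}$,

$$\sum_i\alpha_i\binom{\alpha-e_i}{\mu}=(n-2-|\mu|)\binom\alpha\mu .$$

So the vector $\alpha\mapsto\binom\alpha\mu$ is in the range of $U$, and

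$$\sum_\alpha s_\alpha\binom\alpha\mu=0. \tag{9}$$

Taking $\mu=0$ gives $\int d[s]=0$. Next, for $\alpha,\alpha'\in A_{n-2}$, the Dirichlet integral and Vandermonde's identity give

$$\int_\Delta d_\alpha d_{\alpha'}=\frac{n!^2}{(2n-2)!}\cdot\frac{(\alpha+\alpha')!}{\alpha!\,\alpha'!}=\frac{n^2}{\binom{2n-2}{n-1}}\sum_\mu\binom\alpha\mu\binom{\alpha'}\mu .$$

Multiply by $s_\alpha s_{\alpha'}$ and sum. Terms with $|\mu|<n-2$ vanish by Equation (9). In the other nonzero terms $\mu=\alpha=\alpha'$, and these contribute $\|s\|^2$. ∎

Now we bound $\|s\|$. Let

$$J=\max\Big\{0,\Big\lfloor\frac{n-1}2\Big\rfloor-k\Big\},\qquad\rho_j=\binom{n-1}{k}\Big/\binom{n-1}{k+j}.$$

Consider a Pólya urn that starts at $(a,b)=(h,h)$. At each step it increments $a$ with probability $(a+1)/(a+b+2)$, and otherwise it increments $b$. Let $P_j$ be the distribution of $(a,b)$ after $j$ steps, viewed as a vector indexed by $A_{n-2}$. For $j<J$, let $P_j'$ be the same distribution viewed as a vector indexed by $A_{n-3}$. Note that $P_0=\mathbf 1_{\alpha^*}$.

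**Lemma 7.** *Let $\lambda'=\sum_{j<J}(-1)^j(\rho_j+\rho_{j+1})P_j'$. Then*

$$\mathbf 1_{\alpha^*}=U\lambda'+(-1)^J\rho_JP_J .$$

*Proof of Lemma 7.* After $j$ steps, $a+b+2=k+j+1$. So Equation (3) gives

$$UP_j'=\frac{n-1-k-j}{n}P_j+\frac{k+j+1}{n}P_{j+1}.$$

Also

$$\frac{\rho_{j+1}}{\rho_j}=\frac{k+j+1}{n-1-k-j}. \tag{10}$$

Hence $(\rho_j+\rho_{j+1})UP_j'=\rho_jP_j+\rho_{j+1}P_{j+1}$. The alternating sum telescopes, and $\rho_0=1$. ∎

Since $\lambda^*$ is the least-squares solution and $P_J$ is a probability vector, $\|s\|\le\rho_J$. Since $\int d[s]=0$, we may replace $\omega$ by $\omega-\frac12$ in Equation (8). The triangle has area $\frac12$, so the Cauchy–Schwarz inequality and Lemma 6 give

$$|E\{\hat p-p^*\}|\le\frac{n\,\rho_J}{\sqrt{8\binom{2n-2}{n-1}}}. \tag{11}$$

By the consequences of Inequality (6), the denominator is at least $2^nn^{-1/4}$, and $\rho_J\le2\sqrt{2n}\,2^n\beta$. So the bias is at most $2\sqrt2\,n^{7/4}\beta\le3n^2\beta$. This proves Theorem 1(a). ∎

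The following method computes $\hat p$. With the inner sums tabulated in advance, it takes $O(n^2)$ operations beyond computing the weights and sorting neighbors.

**leastBiasEstimate**

1) inputs: data set $F$, $k$
2) $\lambda^*$ = least-squares solution of $U\lambda=\mathbf 1_{\alpha^*}$.
3) sum = 0.
4) for each $(x,y)\in F$:
   a) $a=b=0$.
   b) for each other example in $F$, from nearest to farthest:
      i) if its label is $y$, increment $b$.
      ii) otherwise, add $\sum_{j=b}^{n-3-a}\lambda^*_{(a,\,j,\,n-3-a-j)}$ to sum, then increment $a$.
5) return sum$/n$.

**Proof of Theorem 1(b).** We construct two mixtures of distributions that $n$ examples cannot tell apart.

**Lemma 8.** *There are two lists of $n+1$ distributions, all supported within the same four labeled points of the real line, such that:*

*(i) drawing $D$ uniformly from a list, and then $F$ from $D$, gives the same distribution of $F$ for both lists;*

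*(ii) the averages of $E\{p^*\}$ over the two lists differ by at least $\beta/(5e^8n^2)$.*

*Proof of Lemma 8.* Give input $-2$ label 1 and probability $u$. Give inputs $2$ and $10$ label 0 and probabilities $v$ and $w$. Give a fourth input label 0 and probability $\tau=1-u-v-w$. Place it at $-1$ to form $D^-$, or at $+1$ to form $D^+$.

Each of the first three inputs ranks the four points in the same order under $D^-$ and $D^+$. So each has the same error probability under both. The fourth input ranks itself first. Then it ranks $-2$ before $2$ under $D^-$, and $2$ before $-2$ under $D^+$. By Equation (7), its two sets $\Omega_z$ differ by a rectangle. So the difference between the expected error rates is

$$Q(\tau,u,v)\equiv E_{D^-}\{p^*\}-E_{D^+}\{p^*\}=\tau\int_0^u\!\!\int_\tau^{\tau+v}d_{\alpha^*}(u',v')\,dv'\,du'.$$

This is a polynomial of degree $n+1$. Let $Q_0$ be its homogeneous part of that degree. Then

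$$\frac{\partial^3Q_0}{\partial\tau\,\partial u\,\partial v}(0,u,v)=\pm\frac{n!}{h!\,h!\,(n-1-k)!}\,u^hv^h(u+v)^{n-1-k}. \tag{12}$$

For $\nu=(\nu_1,\nu_2,\nu_3)\in\mathbb C^3$, put $\nu_4=-\nu_1-\nu_2-\nu_3$, and define the norm $N(\nu)=\sum_{j=1}^4|\nu_j|$. Let $K$ be the maximum of $|Q_0(\nu)|$ over $N(\nu)=1$.

*First we bound $K$ from below.* For any $\theta\in[\frac12,1]$ there are complex $u$ and $v$ with

$$|u|=|v|=\theta/2,\qquad|u+v|=1-\theta .$$

Then $N(0,u,v)=1$. On the polydisc of radius $1/n$ around $(0,u,v)$ we have $N\le1+6/n$. So on that polydisc, $|Q_0|\le(1+6/n)^{n+1}K\le e^8K$. Cauchy's estimate and Equation (12) now give

$$e^8n^3K\ \ge\ n(n-1)\cdot\binom{2h}{h}4^{-h}\cdot\binom{n-2}{k-1}\theta^{k-1}(1-\theta)^{n-1-k}. \tag{13}$$

The middle factor is at least $1/(2\sqrt k)$. There are two cases.

- If $k\le n/2$, take $\theta=\frac12$. Since $n(n-1)\binom{n-2}{k-1}=k(n-k)\binom nk$, the right side of (13) is at least $n\binom nk2^{-n}=n2^n\beta$.
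- If $k>n/2$, take $\theta=(k-1)/(n-2)\in[\frac12,1]$. The last factor is at least $1/\sqrt{2n}$, by Inequality (6), or trivially if $\theta=1$. So the right side is at least $(n-1)/(2\sqrt2)\ge n/5\ge n2^n\beta/5$.

In both cases,

$$2^{-n}K\ge\frac{\beta}{5e^8n^2}. \tag{14}$$

*Now we build the lists.* Choose $\nu$ with $N(\nu)=1$ and $Q_0(\nu)=K$. This is possible because multiplying $\nu$ by a unit complex number rotates $Q_0(\nu)$. For real $\phi$, let the probabilities $(\tau,u,v,w)$ be

$$|\nu_j|+\operatorname{Re}(\nu_je^{\mathrm i\phi}),\qquad j=1,2,3,4 .$$

These numbers are nonnegative, and they sum to one. Along this ellipse, $Q$ is a real trigonometric polynomial of degree $n+1$. Its coefficients of $e^{\pm\mathrm i(n+1)\phi}$ both equal $Q_0(\nu/2)=2^{-n-1}K$. In contrast, the probability of any sequence of $n$ examples is a trigonometric polynomial of degree at most $n$.

Let $\phi_l=\pi l/(n+1)$ for $0\le l\le2n+1$. Form one list from the even $l$ and the other from the odd $l$. For $1\le|j|\le n$, the function $e^{\mathrm ij\phi}$ averages to zero over each list. This proves (i), both for the family $D^-$ and for the family $D^+$.

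The functions $e^{\pm\mathrm i(n+1)\phi}$ equal $1$ on the even list and $-1$ on the odd list. So the two averages of $Q$ differ by $2^{1-n}K$. Therefore, for at least one of the families $D^-$ and $D^+$, the two averages of $E\{p^*\}$ differ by at least $2^{-n}K$. Use that family, and apply Inequality (14). ∎

By (i), any estimator has the same average expectation over the two lists. By (ii), its average bias over one of the lists has absolute value at least $\beta/(10e^8n^2)$. So some distribution in that list has at least this much bias. This proves Theorem 1(b). ∎

The condition $\theta\ge\frac12$ in this proof is the triangle inequality for $u$, $v$, and $u+v$. It constrains the best choice of $\theta$ only when $k<n/2$, which explains the plateau.

**Proof of Theorem 2.** Finitely many values of $n$ can be absorbed into $C_\kappa$, so assume $n$ is large. Then $J\ge1$. Constants in this proof depend only on $\kappa$.

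Write $\lambda^*=\lambda'+\lambda''$, with $\lambda'$ from Lemma 7. Then $U\lambda''$ is the orthogonal projection of $(-1)^J\rho_JP_J$ onto the range of $U$. By Lemma 6(i), $\|\lambda''\|\le\sqrt n\,\rho_J$. There are fewer than $n^2$ coordinates, so $\sum_\alpha|\lambda''_\alpha|\le n^{3/2}\rho_J$.

For $j<J$, let $\Lambda_j=\sum_\alpha(P_j')_\alpha L_\alpha$. Then $\Lambda_j\in[0,1]$ and $\Lambda_0=L_{h,h}$. Regrouping the sum that defines $\lambda'$,

$$\sum_\alpha\lambda'_\alpha L_\alpha=\Lambda_0+\sum_{j=1}^{J-1}(-1)^j\rho_j(\Lambda_j-\Lambda_{j-1})+(-1)^{J-1}\rho_J\Lambda_{J-1}.$$

So

$$|\hat p-L_{h,h}|\le\sum_{j=1}^{J-1}\rho_j|\Lambda_j-\Lambda_{j-1}|+(1+n^{3/2})\rho_J. \tag{15}$$

Fix $\kappa'$ strictly between $\kappa$ and $\frac12$. The ratio in Equation (10) is at most one for all $j<J$. It is at most $\kappa'/(1-\kappa')<1$ while $k+j+1\le\kappa'n$, which holds for at least the first $(\kappa'-\kappa)n-1$ values of $j$. Also $\rho_1\le4k/n$. Hence $\rho_J$ is exponentially small in $n$, and $\sum_{j=1}^J\rho_j=O(k/n)$. This proves the first claim.

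For the second claim, we use the following bound. If there are more than $m$ examples, and $l\ge h$ and $m-l\ge h$, then

$$Pr\{\text{exactly }l\text{ of the }m\text{ nearest neighbors dissent}\}\le k^{-1/2}. \tag{16}$$

This is trivial for $k=1$. For larger $k$, condition on the example being classified and on the quantile of its $(m+1)^{st}$ neighbor. The number of dissenters is then binomial, and Inequality (6) bounds the probability by $(\pi h)^{-1/2}\le k^{-1/2}$.

Now $G_{a+1,b}\ne G_{a,b}$ requires exactly $a+1$ dissenters among the $a+b+1$ nearest neighbors, and $G_{a,b+1}\ne G_{a,b}$ requires exactly $a$. The urn always has $a,b\ge h$. Averaging over one step of the urn, Inequality (16) gives

$$E\{(\Lambda_j-\Lambda_{j-1})^2\}\le E\{|\Lambda_j-\Lambda_{j-1}|\}\le k^{-1/2}.$$

By Inequality (15) and Minkowski's inequality, $\hat p-L_{h,h}$ has root mean square $O(k^{3/4}/n)$. This is $O(k^{1/4}/\sqrt n)$.

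It remains to bound the leave-one-out error. For any classifier that is symmetric in its examples, the leave-one-out estimate has mean squared error at most $1/n+6q$ [4, Theorem 24.2]. Here $q$ is the probability that deleting one example changes the classification of a fresh input.

For $k$-nn, the deleted example must be among the $k$ nearest, and $h$ or $h+1$ of those must dissent. These events are independent. So Inequality (16) gives $q\le(k/n)\cdot2k^{-1/2}$, and

$$E\{(L_{h,h}-p^*)^2\}\le\frac{1+12\sqrt k}{n}.$$

The triangle inequality completes the proof. ∎

**Proof of Corollary 3.** The $M$ errors $\hat p-p^*$ are independent. Theorem 2 bounds their variances, and Theorem 1(a) bounds their means. This gives (a).

For (b), select one list from Lemma 8 and draw $D_1,\dots,D_M$ i.i.d. from it. The distribution of $(F_1,\dots,F_M)$ does not depend on which list was selected, but $E\{\bar p\}$ changes by at least $\beta/(5e^8n^2)$. So for some $D_1,\dots,D_M$ the absolute bias is at least half that amount. Root mean squared error is at least absolute bias. ∎

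## IV. NUMERICAL EXAMPLES

The bounds are already informative for small data sets. The table gives the right side of Inequality (11), rounded up. Its entries are proved bounds on the bias of $\hat p$ for all distributions, rather than experimental results.

| $n$ | $k=1$ | $k=3$ | $k=5$ | any odd $k<n$ |
|---|---|---|---|---|
| 10 | $1.2\times10^{-3}$ | $1.1\times10^{-2}$ | $1.7\times10^{-2}$ | $1.7\times10^{-2}$ |
| 15 | $3.5\times10^{-6}$ | $8.9\times10^{-5}$ | $4.9\times10^{-4}$ | $8.4\times10^{-4}$ |
| 20 | $7.8\times10^{-9}$ | $4.0\times10^{-7}$ | $4.8\times10^{-6}$ | $3.8\times10^{-5}$ |

For comparison, take $k=1$ and a star with $n$ leaves. Give the center label 0 and probability $\frac12$. Give each leaf label 1 and probability $\frac1{2n}$. The leave-one-out estimate then has bias

$$\frac1{4n}\Big(1-\frac1{2n}\Big)^{n-1}+O(2^{-n}).$$

For $n=20$, this bias is about $7.7\times10^{-3}$, nearly a million times the bound for $\hat p$. Expression (1) is at least $0.25$ for this $n$.

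## V. DISCUSSION

Theorem 1 settles the exponential rate for every odd $k<n$, but it leaves a polynomial gap. We do not know the exact power of $n$, even for $k=1$. Nor do we know whether, for $k\ge n/2$, one estimator can have both the bias in Theorem 1(a) and the mean squared error in Theorem 2.

Under the conditions of Theorem 2, $\hat p$ may fall outside $[0,1]$ by $O(k/n)$. For $k=1$, negative estimates cannot be avoided. Take two inputs with opposite labels and odds ratio $t$. Then

$$(1+t)^nE\{p^*\}=\frac{t+t^n}{1+t}.$$

For a nonnegative estimator, $(1+t)^nE\{\tilde p\}$ is a polynomial in $t$ with nonnegative coefficients, so it is convex. Comparing second differences at $t=0,\,1/n,\,2/n$ shows that its worst-case bias is $\Omega(n^{-2})$. So estimates should be averaged over data sets before they are clipped.

The lower bounds assume that the estimator has no data beyond $F$, and this matters. Suppose one more input is available, even without its label. Count the $k$-nn errors on those labeled examples whose $k$ nearest neighbors, among the other $n$ inputs, are all labeled. By exchangeability, this count divided by $n-k$ is exactly unbiased. So the bias in Theorem 1 is the price of one missing input.

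Finally, it would be interesting to find the rates for multiclass and weighted votes. Theorem 4 gives an upper bound for them, since its proof does not use the number of labels.

## REFERENCES

[1] E. Bax, L. Weng, and X. Tian. Validation of $k$-nearest neighbor classifiers using inclusion and exclusion. Early version of arXiv:1410.2500.

[2] E. Bax, L. Weng, and X. Tian. Speculate-correct error bounds for $k$-nearest neighbor classifiers. *Machine Learning*, 108, 2019.

[3] L. Devroye and T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207, 1979.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *Journal of Machine Learning Research*, 19, 2018.

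[6] P. Burman. A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. *Biometrika*, 76:503–514, 1989.

[7] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[8] I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

[9] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17:34–43, 1946.

[10] Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory*, 17(4), 2020.

[11] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[12] S. Lee and M. Böhme. How much is unseen depends chiefly on information about the seen. In *International Conference on Learning Representations*, 2025.

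[13] M.-M. Derriennic. On multivariate approximation by Bernstein-type polynomials. *Journal of Approximation Theory*, 45:155–166, 1985.

[14] J. Peters and U. Reif. Least squares approximation of Bézier coefficients provides best degree reduction in the $L_2$-norm. *Journal of Approximation Theory*, 104:90–97, 2000.

[15] D. Burns, N. Levenberg, S. Ma'u, and Sz. Révész. Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Transactions of the American Mathematical Society*, 362, 2010.

[16] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[17] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

## APPENDIX

This appendix proves Theorem 4. We use the Müntz distance formula [17, Ch. 4]. In $L^2[0,1]$, the distance from $t^m$ to the span of $t^k,\dots,t^{m-1}$ is

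$$\frac1{\sqrt{2m+1}}\prod_{j=k}^{m-1}\frac{m-j}{m+j+1}=\frac{1}{\sqrt{2m+1}\,\binom{2m}{m-k}}. \tag{17}$$

*Upper bound.* Draw an example $z$. Then draw $k$ i.i.d. examples conditioned to have quantile at most $t$ with respect to $z$, and use them as its neighbors. Let $f(t)\in[0,1]$ be the probability that the classifier errs on $z$.

Given that the $(j+1)^{st}$ neighbor has quantile $t$, the $j$ nearer neighbors, in random order, are i.i.d. from this conditional distribution. Taking $j=k$,

$$E\{p^*\}=\int_0^1f(t)\,n\binom{n-1}{k}t^k(1-t)^{n-1-k}\,dt. \tag{18}$$

For $k\le j\le n-2$, consider the leave-one-out error rate when each example is classified using a random size-$k$ subset of its $j$ nearest neighbors. Its expectation is

$$\int_0^1f(t)\,(n-1)\binom{n-2}{j}t^j(1-t)^{n-2-j}\,dt .$$

These kernels have the same span as $t^k,\dots,t^{n-2}$. Modulo that span, the kernel in Equation (18) is $\pm n\binom{n-1}kt^{n-1}$. Combine the error rates using the coefficients of the best $L^2$ approximation to that kernel. By the Cauchy–Schwarz inequality and Equation (17), the absolute bias is at most

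$$\frac{n\binom{n-1}k}{\sqrt{2n-1}\,\binom{2n-2}{n-1-k}}=\frac{n}{\sqrt{2n-1}}\cdot\frac{2(2n-1)}{n+k}\,\gamma\le4\sqrt n\,\gamma .$$

*Lower bound.* We use Shamir's secret sharing [18]. Take a finite field large enough that $k$ independent uniform nonzero elements are distinct with probability $\eta\ge\frac12$.

There are two kinds of inputs. *Shares* are pairs $(\xi,\zeta)$ of field elements with $\xi\ne0$. *Queries* are points of $[0,1]$. Distinct queries are at distance 2, and all other pairs of distinct inputs are at distance 1. All labels are 0.

The classifier outputs 1 exactly when all of the following hold:

- its input is a query;
- the $k$ nearest examples are shares with distinct first coordinates;
- the polynomial of degree less than $k$ through those shares has value 1 at zero.

Fix $t\in(0,1)$ and $\sigma\in\{0,1\}$. Draw $R$ uniformly from the polynomials of degree less than $k$ with $R(0)=\sigma$. Let $D$ produce a share $(\xi,R(\xi))$, with $\xi$ uniform and nonzero, with probability $t$. Otherwise, let it produce a uniform query. Then

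$$E\{p^*\}=\sigma\eta(1-t)\,Pr\{\mathrm{Binomial}(n,t)\ge k\}.$$

For $\sigma=1$, this is a polynomial in $t$ of degree $n+1$. It is divisible by $t^k$, and its leading coefficient is $\pm\eta\binom{n-1}{k-1}$.

Averaged over $R$, fewer than $k$ shares have the same distribution for both values of $\sigma$. So for any estimator, the difference between its expectations for $\sigma=1$ and $\sigma=0$ is a linear combination of the polynomials $t^j(1-t)^{n-j}$ with $j\ge k$. It therefore lies in the span of $t^k,\dots,t^n$.

The supremum norm is at least the $L^2$ norm. By Equation (17) with $m=n+1$, for some $t$ the two average biases differ by at least

$$\frac{\eta\binom{n-1}{k-1}}{\sqrt{2n+3}\,\binom{2n+2}{n+1-k}} .$$

So for some $\sigma$ and $R$, the absolute bias is at least half this amount. Using $\eta\ge\frac12$, $k(n+1-k)\ge n$, and $n\ge3$, it is at least

$$\frac{k(n+1-k)(n+1+k)}{4n(2n+2)(2n+1)\sqrt{2n+3}}\,\gamma\ \ge\ \frac{\gamma}{8(2n+1)\sqrt{2n+3}}\ \ge\ \frac{\gamma}{33n^{3/2}}.\qquad\blacksquare$$
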